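\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{result}{Result}
\newtheorem{example}{Example}
\newcommand{\A}{\mathcal A}
\newcommand{\C}{\mathcal C}
\newcommand{\sI}{\sigma_{\mathrm I}}
\newcommand{\sM}{\sigma_{\mathrm M}}
\newcommand{\BN}{\varphi^{\mathrm{BN}}}
\newcommand{\WF}{\varphi^{\mathrm{WF}}}
\newcommand{\dd}{\,\mathrm d}
\DeclareMathOperator{\artanh}{artanh}

\title{\bf Optimal Order Smoothing over a Finite Horizon:\\ An Exact Solution for I.I.D.\ Demand}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A retailer that spreads its response to demand over $q$ lags carries more inventory risk, but it can make its orders easier for a manufacturer to forecast. Caldentey, Giloni, Hurvich, Talwai and Zhang (2026) showed that binomial weights minimize the forecast error. We ask which weights minimize the cost of the two firms together. This is a nonconvex extremal problem for the Mahler measure of a polynomial.

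For i.i.d.\ Gaussian demand and real weights of either sign, we solve it in closed form for every horizon $q$ and every relative weight $\kappa$ on the retailer's cost. The optimal policy is unique. It is obtained by expanding the tail sums of the binomial weights in discrete Chebyshev polynomials and capping all coordinates at a common level. The efficient frontier is exactly a trapezoidal rule, at explicit nodes, for the logarithm that describes the infinite-horizon frontier.

The solution gives the threshold on $\kappa$ below which Binomial Smoothing is optimal for its horizon. It also gives the sharp constant in the $1/q$ cost of a finite horizon. As $\kappa\downarrow0$, we determine the best cost ratio attainable with horizon $\beta\log_2(1/\kappa)$, $\beta>1$, for every stationary Gaussian demand whose spectral density is bounded, bounded away from zero, and continuous at frequency zero. The limiting excess cost is $3.9\%$ at $\beta=2$ and rises to $20.1\%$ as $\beta\downarrow1$.

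\medskip\noindent\emph{Key words:} order smoothing; supply chains; moving averages; Mahler measure; water-filling.
\end{abstract}

\section{Introduction}

A manufacturer that sees only its retailer's orders must plan production from them. The retailer can help by replenishing each sale gradually, so that much of tomorrow's order is already determined today. The retailer pays for this with a less stable inventory. When the response to a sale may last forever, the best compromise under i.i.d.\ demand is known (Caldentey et al.\ 2025). If the manufacturer's cost is important enough, it is approached by policies with long, oscillating responses.

It is therefore natural to require that each sale be fully replenished within $q$ periods. Caldentey et al.\ (2026) study this class and single out Binomial Smoothing, the member with the smallest forecast error. They also prove that a cost-minimizing member has average delay at most $q/2$, without identifying that member. This leads to our question: \emph{What is the best way to use a smoothing horizon of $q$ periods?}

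The difficulty is that the forecast error is a nonconvex and nonsmooth function of the weights. It becomes linear on the set of invertible policies, but that set is not convex in general, and the optimum typically lies on its boundary.

We solve the problem for i.i.d.\ demand in three steps. First, we prove that the transfer function of an optimal policy cannot vanish on the unit circle except at $z=-1$. This is the main technical step. Second, we use an orthogonal basis in which the remaining problem separates, and we compute the coordinates of Binomial Smoothing in that basis. Third, we show that every optimal policy results from capping those coordinates at a common level.

The solution has three consequences for policy design. It tells a manager exactly when binomial weights are the right choice for a given horizon. It shows that, between the two ends of the frontier, an efficient policy must use some negative weights. Finally, it prices the horizon, so that the benefit of a longer one can be read from a formula.

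Section~\ref{sec:lit} discusses earlier work and Section~\ref{sec:overview} summarizes the results. Sections~\ref{sec:model} and~\ref{sec:prelim} give the model and the tools. Section~\ref{sec:wf} presents the solution, Section~\ref{sec:price} evaluates the cost of a finite horizon, and Section~\ref{sec:conclusion} concludes. All proofs are in Appendix~\ref{app}.

\section{Related Literature}\label{sec:lit}

\paragraph{(a) Order smoothing.}
Graves et al.\ (1998) optimize linear smoothing weights under variance criteria, which leads to a convex quadratic problem. Balakrishnan et al.\ (2004) study moving averages and exponential smoothing as coordination devices. Chen and Lee (2009) stress that upstream cost depends on the uncertainty of orders as distinct from their variability. Caldentey et al.\ (2019) study smoothing and information sharing through efficient frontiers.

\paragraph{(b) Forecasting from orders alone.}
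Caldentey et al.\ (2025) find the optimal cost for i.i.d.\ demand with no restriction on the horizon. Wen et al.\ (2026) remove a regularity assumption from that analysis and obtain the unrestricted frontiers for MA(1) and AR(1) demand. They show that it suffices to concentrate attenuation near a single frequency. Talwai et al.\ (2026) express inventory variance through group delay and construct ARMA approximations to the unrestricted optimum. They also study a supplier with a finite forecasting window. In our problem the manufacturer uses the whole order history, and the finite window belongs to the retailer.

The closest paper is Caldentey et al.\ (2026). Besides the results mentioned above, it shows that the best binomial policy is within a factor $1/\sqrt{\log2}$ of the unrestricted optimum for i.i.d.\ demand. For general demand this factor is multiplied by the ratio of the largest to the smallest gain of the demand filter. The paper also shows that no policy of horizon $q$ improves on the binomial one by more than a fraction $O(q2^q)\kappa$, and it proposes Modified Binomial policies, which mix two consecutive binomial policies.

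\paragraph{(c) Extremal polynomials.}
The forecast error is the measure of Mahler (1960), and the inventory variance is a local Dirichlet integral (Richter and Sundberg 1991). Our basis comes from the classical discrete Chebyshev polynomials (Szeg\H{o} 1975, \S2.8). Counting sign changes from orthogonality relations is a standard device (Karlin and Studden 1966). Filters with a multiple zero at $-1$ are familiar from Daubechies (1988), where that zero is imposed by design. The name of our policy is borrowed from reverse water-filling in rate-distortion theory (Cover and Thomas 2006).

\paragraph{Contributions and positioning.}
For horizons $q\ge2$, the papers in (b) identify optimal policies at the two ends of the frontier: the binomial endpoint, and the range in which one lag suffices. We determine the whole frontier and all its policies for i.i.d.\ demand, which to our knowledge is new. Equivalently, we find the sharp lower bound on the local Dirichlet integral at $1$ of a real polynomial with $\varphi(1)=1$, given upper bounds on its degree and Mahler measure.

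\section{An Overview of Main Results}\label{sec:overview}

Supply-chain cost is $\kappa\sI+\sM$, where $\sI$ is the standard deviation of the retailer's inventory and $\sM$ is the manufacturer's root mean squared forecast error. The first three results assume i.i.d.\ demand.

\begin{result}[The optimal policy]
For each horizon and each $\kappa$ there is exactly one optimal policy, and both the policy and its cost are explicit. It is a binomial filter of some order $m\le q$ combined with a strictly invertible filter of degree at most $q-m$. The order $m$ rises from $0$ to $q$ as $\kappa$ falls (Theorems~\ref{thm:frontier} and~\ref{thm:cost}).
\end{result}

\begin{result}[When binomial weights are optimal]
Binomial Smoothing of degree $q$ is optimal for its horizon exactly when $\kappa$ is at most $2^{2-q}$ times its inventory standard deviation. Every Modified Binomial policy is efficient for its own horizon, and these are the only efficient policies with nonnegative weights (Corollary~\ref{cor}).
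\end{result}

\begin{result}[The cost of a finite horizon]
For fixed $\kappa<\sqrt5$, the best policy of horizon $q$ costs more than the unrestricted optimum by an amount asymptotic to an explicit constant divided by $q$ (Theorem~\ref{thm:rate}).
\end{result}

\begin{result}[Horizon versus performance]
Let $\kappa\downarrow0$ with a horizon proportional to $\log(1/\kappa)$. The best attainable cost ratio follows one explicit curve for all demand spectra that are bounded, bounded away from zero, and continuous at frequency zero (Theorem~\ref{thm:curve}).
\end{result}

\section{A Two-Tier Supply Chain Model}\label{sec:model}

We use the model of Caldentey et al.\ (2026). Demand is $D_t=\bar D+\sum_{n\ge0}\psi_n\epsilon_{t-n}$, where the $\epsilon_t$ are independent standard normal variables and $\psi(z)=\sum_n\psi_nz^n$ is outer. The retailer orders $O_t=\sum_{n\ge0}\varphi_nD_{t-n}$, and its net inventory satisfies $I_t=I_{t-1}+O_{t-1}-D_t$. The manufacturer forecasts $O_{t+1}$ from all orders up to time $t$. With $\varphi(z)=\sum_n\varphi_nz^n$ and $z=e^{i\theta}$,
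\begin{equation}\label{eq:sigmas}
\begin{aligned}
\sI^2(\varphi;\psi)&=\frac1{2\pi}\int_{-\pi}^{\pi}\left|\psi(z)\,\frac{1-z\varphi(z)}{1-z}\right|^2\dd\theta,\\
\sM(\varphi;\psi)&=|\psi(0)|\exp\left(\frac1{2\pi}\int_{-\pi}^{\pi}\log|\varphi(z)|\dd\theta\right).
\end{aligned}
\end{equation}
A real square-summable policy is \emph{admissible} if $\varphi(1)=1$ and $\sI<\infty$. The policies of horizon $q\ge1$ form the class
\[
\A_q=\{\varphi\in\mathbb R[z]:\deg\varphi\le q,\ \varphi(1)=1\}.
\]
As in that paper, weights may be negative. For $\kappa>0$ our problem is
\begin{equation}\label{eq:problem}
\C_q^*(\psi;\kappa)=\inf_{\varphi\in\A_q}\{\kappa\,\sI(\varphi;\psi)+\sM(\varphi;\psi)\}.
\end{equation}
We write $\C^*(\psi;\kappa)$ for the infimum over all admissible policies. Except in Section~\ref{sec:general}, demand is i.i.d., so $\psi\equiv1$, and we drop $\psi$ from the notation.

The binomial policy is $\BN_q(z)=((1+z)/2)^q$. Its forecast error $2^{-q}$ is the smallest in $\A_q$ (Caldentey et al.\ 2026). The \emph{efficient frontier} is
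\begin{equation}\label{eq:V}
V_q(\eta)=\inf\{\sI^2(\varphi):\varphi\in\A_q,\ \sM(\varphi)\le\eta\},\qquad 2^{-q}\le\eta\le1,
\end{equation}
and a policy attaining this infimum is \emph{efficient}. We solve both \eqref{eq:problem} and \eqref{eq:V} by minimizing
\[
J_\lambda(\varphi)=\sI^2(\varphi)+2\lambda\,\sM(\varphi),\qquad\lambda\ge0.
\]

A policy in $\A_q$ is \emph{invertible} if it has no zero in the open unit disk. Its \emph{tail polynomial} is
\[
g(z)=\frac{1-\varphi(z)}{1-z}=\sum_{n=0}^{q-1}g_nz^n,\qquad g_n=\sum_{k>n}\varphi_k .
\]
Thus $g_n$ is the part of a sale not yet ordered after lag $n$. Let $\langle F,G\rangle=\sum_nF_nG_n$. Parseval's identity and Jensen's formula give
\begin{equation}\label{eq:g}
\sI^2(\varphi)=1+\|g\|^2,\qquad\text{and}\qquad \sM(\varphi)=\varphi(0)=1-g(0)\ \text{ if $\varphi$ is invertible}.
\end{equation}

\section{Preliminaries}\label{sec:prelim}

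\subsection{The Unrestricted Benchmark}

For $\kappa<\sqrt5$, let $\gamma_\kappa>0$ solve $\kappa^2=(5+2\gamma)e^{-2\gamma}$. Caldentey et al.\ (2025) prove that
\begin{equation}\label{eq:benchmark}
\C^*(\kappa)=\tfrac{\kappa}{2}\sqrt{5+2\gamma_\kappa}+\tfrac12e^{-\gamma_\kappa};
\end{equation}
see also Wen et al.\ (2026). For $\kappa\ge\sqrt5$ a policy with one lag is optimal. Put
\[
V_\infty(\eta)=\begin{cases}1+(1-\eta)^2,&\frac12\le\eta\le1,\\[4pt]
\displaystyle\frac54+\int_\eta^{1/2}\frac{\dd u}{2u}=\frac54-\frac12\log(2\eta),&0<\eta\le\frac12.\end{cases}
\]
Differentiation shows that \eqref{eq:benchmark} is the minimum of $\kappa\sqrt{V_\infty(\eta)}+\eta$, attained only at $\eta=e^{-\gamma_\kappa}/2$. Our proofs use \eqref{eq:benchmark} only for the comparisons in Section~\ref{sec:price}.

\subsection{Costs in Terms of Zeros}

For $a\in\mathbb C$ let $f_a(z)=\frac12[(1+z)+a(1-z)]$. Then $f_1=1$. For $a\ne1$, the zero of $f_a$ lies outside, on or inside the unit circle according as $\operatorname{Re}a$ is positive, zero or negative. The value $a=0$ gives the zero $z=-1$. Let $\mu$ be the law on $[0,1]$ of $x=\sin^2(\theta/2)$ when $\theta$ is uniform.

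\begin{lemma}\label{lem:roots}
Every $\varphi\in\A_q$ is a product $\prod_{j=1}^qf_{a_j}$, where the list $(a_j)$ is closed under conjugation. On the unit circle $|\varphi|^2=w(x):=\prod_j(1-x+a_j^2x)$, and
\begin{equation}\label{eq:roots}
\sI^2(\varphi)=1+\int\frac{w(x)-1}{4x}\dd\mu+\varphi'(1),\qquad \varphi'(1)=\frac12\sum_{j=1}^q(1-a_j).
\end{equation}
Moreover, $J_\lambda$ attains its minimum on $\A_q$, and every minimizer is invertible.
\end{lemma}

Identity \eqref{eq:roots} is a polynomial version of the group-delay decomposition of Talwai et al.\ (2026, Theorem~3). The advantage of invertible policies goes back to Caldentey et al.\ (2025).

\subsection{Nodes and an Orthogonal Basis}

Fix $q\ge1$. The solution is built from the \emph{nodes}
\begin{equation}\label{eq:nodes}
\eta_0=\eta_1=\frac12,\qquad \eta_{m+1}=\frac{q-m}{q+m-1}\,\eta_{m-1}\quad(1\le m\le q).
\end{equation}
Define
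\[
b_m=4\eta_m\eta_{m+1}\quad(0\le m\le q),\qquad p_m=b_{m-1}-b_m,\quad \lambda_m=\frac1{4\eta_m}\quad(1\le m\le q),
\]
and set $\lambda_0=0$ and $\lambda_{q+1}=\infty$. Since $b_0=1$ and $b_m/b_{m-1}=(q-m)/(q+m-1)$, the $p_m$ are positive and sum to one.

\begin{lemma}\label{lem:nodes}
For $1\le j\le q-1$, the spacing $\delta_j=\log(\eta_j/\eta_{j+1})$ satisfies
\[
0\le\delta_j-\artanh(j/q)\le\frac{j}{q^2-j^2}.
\]
In particular, $\frac12=\lambda_1<\lambda_2<\dots<\lambda_q$.
\end{lemma}

For $1\le m\le q$ let
\begin{equation}\label{eq:E}
E_m(z)=(1+z)^{m-1}\sum_{n=0}^{q-m}R_m(n)(-z)^n,\qquad R_m(n)=\frac{\binom{n+m-1}{m-1}\binom{q-1-n}{m-1}}{\binom{q-1}{m-1}}.
\end{equation}
Up to alternating signs and scaling, the coefficients of $E_m$ are the values of the discrete Chebyshev polynomial of degree $m-1$ on $\{0,\dots,q-1\}$. Note that $E_m(0)=1$.

\begin{lemma}\label{lem:basis}
The $E_m$ form an orthogonal basis of the polynomials of degree less than $q$, with $\|E_m\|^2=1/p_m$. Moreover, $\lambda_q=2^{q-2}$ and
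\begin{equation}\label{eq:expansions}
1=\sum_{m=1}^qp_mE_m(z),\qquad \frac{1-\BN_q(z)}{1-z}=\sum_{m=1}^qp_m\lambda_mE_m(z).
\end{equation}
\end{lemma}

\section{Water-Filling Policies}\label{sec:wf}

\subsection{The Exact Solution}

Write $g=\sum_mp_my_mE_m$. By \eqref{eq:g} and Lemma~\ref{lem:basis}, an invertible policy has
\begin{equation}\label{eq:J}
J_\lambda(\varphi)=\sum_{m=1}^qp_m(y_m-\lambda)^2+1+2\lambda-\lambda^2 .
\end{equation}
Without the invertibility constraint we would take every $y_m$ equal to $\lambda$. We will see that, at the optimum, this nonconvex constraint has the same effect as the bounds $y_m\le\lambda_m$.

\begin{definition}[Water-Filling policy]
The Water-Filling policy of horizon $q$ and level $\lambda\ge0$ is
\[
\WF_\lambda(z)=1-(1-z)\sum_{m=1}^qp_m\min\{\lambda,\lambda_m\}\,E_m(z).
\]
\end{definition}

For $\lambda\le\frac12$ this is $1-\lambda+\lambda z$. For $\lambda\ge2^{q-2}$ it is $\BN_q$. The key to its optimality is the following restriction on zeros.

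\begin{proposition}\label{prop:zeros}
Suppose demand is i.i.d.\ and $\lambda>0$. A minimizer of $J_\lambda$ over $\A_q$ has no zero in the closed unit disk other than $z=-1$.
\end{proposition}

In operational terms, the only demand cycle that an optimal policy removes completely is the two-period cycle. In contrast, a simple moving average with $q\ge2$ has other zeros on the circle.

For $0\le m\le q$ put $A_m=1+\sum_{j=1}^mp_j\lambda_j^2$.

\begin{theorem}[Efficient policies]\label{thm:frontier}
Suppose demand is i.i.d.\ and $q\ge1$.
\begin{enumerate}
\item[\rm(a)] For every $\lambda\ge0$, $\WF_\lambda$ is the unique minimizer of $J_\lambda$ over $\A_q$.
\item[\rm(b)] If $\lambda_m\le\lambda<\lambda_{m+1}$ with $0\le m\le q$, then $\WF_\lambda$ is $(1+z)^m$ times a polynomial with no zero in the closed unit disk, and
\begin{equation}\label{eq:values}
\sM(\WF_\lambda)=\eta_m+\eta_{m+1}-b_m\lambda,\qquad \sI^2(\WF_\lambda)=A_m+b_m\lambda^2.
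\end{equation}
\item[\rm(c)] For each $\eta\in[2^{-q},1]$, the unique efficient policy is the Water-Filling policy with $\sM=\eta$. For $\eta\ge\frac12$ we have $V_q(\eta)=V_\infty(\eta)$. For $\eta\le\frac12$,
\begin{equation}\label{eq:trapezoid}
V_q(\eta)=\frac54+\int_\eta^{1/2}L_q(u)\dd u,
\end{equation}
where $L_q$ is the piecewise linear interpolant of $1/(2u)$ at the nodes $2^{-q}=\eta_q<\dots<\eta_1=\frac12$.
\end{enumerate}
\end{theorem}

Comparing \eqref{eq:trapezoid} with $V_\infty$, the inventory variance added by a finite horizon is precisely the error of a trapezoidal rule.

To solve \eqref{eq:problem}, define the thresholds
\[
\kappa_m=\sqrt{16\eta_m^2A_m+b_m}\quad(1\le m\le q),\qquad\kappa_0=\infty,\quad\kappa_{q+1}=0.
\]

\begin{theorem}[Optimal policy and cost]\label{thm:cost}
Suppose demand is i.i.d.\ and $q\ge1$. Then $\sqrt5=\kappa_1>\dots>\kappa_q>0$. If $\kappa_{m+1}<\kappa\le\kappa_m$, the unique solution of \eqref{eq:problem} is $\WF_\lambda$ with $\lambda=\sqrt{A_m/(\kappa^2-b_m)}$, and
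\begin{equation}\label{eq:cost}
\C_q^*(\kappa)=\eta_m+\eta_{m+1}+\sqrt{A_m\,(\kappa^2-4\eta_m\eta_{m+1})}.
\end{equation}
\end{theorem}

The case $m=0$ recovers the known cost $1+\sqrt{\kappa^2-1}$.

\begin{example}
For $q=3$ we have $(\eta_1,\eta_2,\eta_3)=(\frac12,\frac13,\frac18)$. The efficient policies form the polygonal path through
\[
1,\qquad\frac{1+z}2,\qquad\frac{(1+z)^2(4-z)}{12}=\frac{4+7z+2z^2-z^3}{12},\qquad\frac{(1+z)^3}8.
\]
These four policies have inventory variances $1$, $\frac54$, $\frac{35}{24}$ and $\frac{65}{32}$. The third is optimal at $\kappa_2\approx1.610$, and the fourth for $\kappa\le\kappa_3\approx0.713$.
\end{example}

\subsection{Comparison with Binomial Smoothing}

Recall that a Modified Binomial policy is a convex combination of $\BN_{n-1}$ and $\BN_n$ for some $n\ge1$.

\begin{corollary}\label{cor}
Suppose demand is i.i.d.\ and $q\ge1$.
\begin{enumerate}
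\item[\rm(a)] $\BN_q$ solves \eqref{eq:problem} if and only if $\kappa\le2^{2-q}\sI(\BN_q)$.
\item[\rm(b)] The efficient policy in $\A_q$ with forecast error $\eta$ has nonnegative weights if and only if $\eta\ge\frac12$ or $\eta\le2^{1-q}$. In these cases it is the Modified Binomial policy with forecast error $\eta$.
\item[\rm(c)] Every efficient policy in $\A_q$ other than $\BN_q$ has average delay $\sum_nn\varphi_n<q/2$.
\end{enumerate}
\end{corollary}

For i.i.d.\ demand, part (a) strengthens the asymptotic optimality of Binomial Smoothing to exact optimality on an interval. Part (b) justifies the Modified Binomial refinement. It also shows that one extra lag cannot lower the inventory variance of a binomial policy without raising its forecast error. Part (c) settles the case of equality in the delay bound of Caldentey et al.\ (2026).

Table~\ref{tab} evaluates \eqref{eq:cost}. The optimal policy keeps gaining from additional lags well beyond the degree of the best binomial policy.

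\begin{table}[h]
\centering
\begin{tabular}{cccccc}
\toprule
$\kappa$&Best binomial&$q=5$&$q=10$&$q=20$&$q=40$\\
\midrule
0.01&1.078&2.207&1.078&1.022&1.010\\
0.1&1.051&1.068&1.021&1.010&1.004\\
1&1.012&1.005&1.002&1.001&1.000\\
\bottomrule
\end{tabular}
\caption{The ratio $\C_q^*(\kappa)/\C^*(\kappa)$ for i.i.d.\ demand. The binomial column is optimized over all degrees and is taken from Caldentey et al.\ (2026).}\label{tab}
\end{table}

\section{The Cost of a Finite Horizon}\label{sec:price}

\subsection{IID Demand}

\begin{theorem}\label{thm:rate}
Suppose demand is i.i.d.\ and fix $0<\kappa<\sqrt5$. Then
\[
\lim_{q\to\infty}q\,\bigl(\C_q^*(\kappa)-\C^*(\kappa)\bigr)=\frac{\gamma_\kappa^2\,e^{-\gamma_\kappa}}{12}.
\]
The order $m$ of the binomial factor of the optimal policy satisfies $m\sim\sqrt{2\gamma_\kappa q}$.
\end{theorem}

A long horizon should therefore be used quite differently from a short one. The binomial factor takes up only on the order of $\sqrt q$ of the available lags.

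\subsection{Weakly Stationary Demand}\label{sec:general}

When $\kappa$ is small, the exact i.i.d.\ solution determines the leading-order cost for correlated demand as well. Let
\[
K(t)=\int_0^t\artanh u\dd u=\tfrac12\bigl[(1+t)\log(1+t)+(1-t)\log(1-t)\bigr].
\]
This function increases from $0$ to $\log2$ on $[0,1]$. For $\beta>1$ define
\[
\alpha(\beta)=\left(\frac{1-\sqrt{1-t^2}}{K(t)}\right)^{1/2},\qquad\text{where }K(t)=\frac{\log2}{\beta}.
\]

\begin{theorem}\label{thm:curve}
Suppose that $|\psi|$ is bounded and bounded away from zero on the unit circle, and is continuous there at $z=1$. Let $q=q(\kappa)$ satisfy $q/\log_2(1/\kappa)\to\beta<\infty$ as $\kappa\downarrow0$. Then
\[
\lim_{\kappa\downarrow0}\frac{\C_q^*(\psi;\kappa)}{\C^*(\psi;\kappa)}=\begin{cases}\alpha(\beta),&\beta>1,\\ \infty,&\beta<1.\end{cases}
\]
\end{theorem}

The limit does not depend on $\psi$. As $\beta\downarrow1$, $\alpha(\beta)$ tends to $1/\sqrt{\log2}\approx1.201$. The constant in the binomial guarantee is thus the endpoint of a curve that bounds all policies of the given horizon. Further along the curve, $\alpha(2)\approx1.039$ and $\alpha(4)\approx1.016$. For large $\beta$, Taylor expansion gives $\alpha(\beta)=1+(\log2)/(12\beta)+O(\beta^{-2})$.

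\section{Concluding Remarks}\label{sec:conclusion}

Under i.i.d.\ demand, the coordinates of Binomial Smoothing determine every optimal policy of the same horizon. To implement the solution, a retailer computes the nodes \eqref{eq:nodes}, locates $\kappa$ among the thresholds $\kappa_m$, and caps the binomial coordinates at the level given in Theorem~\ref{thm:cost}.

Three problems remain. For correlated demand our result is asymptotic, and we do not know the exact optimum at a fixed horizon. If negative weights are forbidden, Corollary~\ref{cor} gives the two ends of the constrained frontier but not its middle. Finally, recursive ARMA policies of bounded degree form a different class, which our lower bounds do not cover.

\section*{References}
\begingroup\small
\begin{list}{}{\leftmargin1.5em\itemindent-1.5em\itemsep0pt}
\item Balakrishnan A, Geunes J, Pangburn MS (2004) Coordinating supply chains by controlling upstream variability propagation. \emph{Manufacturing Service Oper.\ Management} 6(2):163--183.
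\item Caldentey R, Giloni A, Hurvich C (2019) Inventory policies and information sharing: An efficient frontier approach. Working paper, New York University.
\item Caldentey R, Giloni A, Hurvich C, Zhang Y (2025) Information design and sharing in supply chains. \emph{Math.\ Oper.\ Res.}
\item Caldentey R, Giloni A, Hurvich C, Talwai P, Zhang Y (2026) Binomial smoothing for inventory and information control in supply chains. arXiv:2606.10342.
\item Chen L, Lee HL (2009) Information sharing and order variability control under a generalized demand model. \emph{Management Sci.} 55(5):781--797.
\item Cover TM, Thomas JA (2006) \emph{Elements of Information Theory}, 2nd ed. Wiley.
\item Daubechies I (1988) Orthonormal bases of compactly supported wavelets. \emph{Comm.\ Pure Appl.\ Math.} 41:909--996.
\item Graves SC, Kletter DB, Hetzel WB (1998) A dynamic model for requirements planning with application to supply chain optimization. \emph{Oper.\ Res.} 46(3):S35--S49.
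\item Karlin S, Studden WJ (1966) \emph{Tchebycheff Systems}. Interscience.
\item Mahler K (1960) An application of Jensen's formula to polynomials. \emph{Mathematika} 7:98--100.
\item Richter S, Sundberg C (1991) A formula for the local Dirichlet integral. \emph{Michigan Math.\ J.} 38:355--379.
\item Szeg\H{o} G (1975) \emph{Orthogonal Polynomials}, 4th ed. American Mathematical Society.
\item Talwai P, Caldentey R, Giloni A, Hurvich C, Simchi-Levi D, Zhang Y (2026) Designing information delays in supply chains. arXiv:2601.00265.
\item Wen CX, Hurvich CM, Zhang Y (2026) Replenishment timing and the value of information sharing. arXiv:2612.49223.
\end{list}
\endgroup

\appendix
\section{Proofs}\label{app}
\setcounter{equation}{0}
\renewcommand{\theequation}{A\arabic{equation}}

\begin{proof}[Proof of Lemma~\ref{lem:roots}]
A zero $\zeta$ of $\varphi$ contributes the factor $(z-\zeta)/(1-\zeta)=f_a(z)$ with $a=(\zeta+1)/(\zeta-1)$. If $\deg\varphi<q$, add factors $f_1$. On the circle, $|\varphi(z)|^2=\varphi(z)\varphi(1/z)$ and $f_a(z)f_a(1/z)=1-x+a^2x$. Also $f_a(1)=1$ and $f_a'(1)=(1-a)/2$.

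Next,
\[
|1-\varphi|^2=(|\varphi|^2-1)+\sum_n\varphi_n|1-z^n|^2 .
\]
Divide by $|1-z|^2=4x$ and average over the circle. The average of $|1-z^n|^2/|1-z|^2$ is $n$, so \eqref{eq:roots} follows from \eqref{eq:g}.

If $\varphi$ is not invertible, replace each $a_j$ that has negative real part by $-a_j$. This preserves $w$, and hence $\sM$, and it strictly lowers \eqref{eq:roots}. It therefore suffices to minimize over invertible policies. These form a closed set by Hurwitz's theorem, and $J_\lambda$ is continuous and coercive on this set by \eqref{eq:g}.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:nodes}]
Put $\delta_0=0$ and $\varepsilon_j=\delta_j-\artanh(j/q)$. By \eqref{eq:nodes}, $\delta_{j-1}+\delta_j=\log\frac{q+j-1}{q-j}$. Hence
\[
\varepsilon_0=0,\qquad\varepsilon_{j-1}+\varepsilon_j=c_j:=\frac12\log\left(1+\frac{2j-1}{q^2-j^2}\right).
\]
The $c_j$ are positive and increasing, so $\varepsilon_j=c_j-c_{j-1}+\dots\pm c_1$ lies in $[0,c_j]$. Finally, $c_j\le j/(q^2-j^2)$.
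\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:basis}]
The case $q=1$ is immediate, so let $q\ge2$. Let $W_m$ be the space of multiples of $(1+z)^{m-1}$ of degree less than $q$. The sum in \eqref{eq:E} is positive at $z=-1$, so $E_m,\dots,E_q$ is a basis of $W_m$.

\emph{Orthogonality.} As a polynomial in $n$, $R_m$ has degree $2m-2$ and vanishes at the integers in $[1-m,-1]$ and in $[q-m+1,q-1]$. Hence, for $0\le n\le q-1$, the coefficient of $(-z)^n$ in $E_m$ is the $(m-1)$st backward difference of $R_m$ at $n$. This is a polynomial in $n$ of degree $m-1$. Any $F\in W_{m+1}$ satisfies $\sum_n(-1)^nF_nn^i=0$ for $0\le i<m$. Thus $E_m\perp W_{m+1}$.

\emph{A recurrence.} Let $s=(1-z)/(1+z)$. Multiplication by $s$ maps $W_m$ into $W_{m-1}$ for $m\ge2$. Since $s$ is imaginary on the circle, $\langle sF,G\rangle=-\langle F,sG\rangle$ for $F,G\in W_2$. For $2\le m<q$, it follows that $sE_m$ lies in $W_{m-1}$ and is orthogonal to $E_m$ and to $W_{m+2}$. It is therefore a combination of $E_{m-1}$ and $E_{m+1}$. Comparing values and derivatives at $0$, with $E_m(0)=1$ and $E_m'(0)=\frac{m(m-1)}{q-1}-1$, gives
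\begin{equation}\label{eq:rec}
(2m-1)\,sE_m=(q+m-1)E_{m-1}-(q-m)E_{m+1}.
\end{equation}
This also holds for $m=q$ without the last term, because $E_q=(1+z)^{q-1}$ and $E_{q-1}=(1+z)^{q-2}(1-z)$.

\emph{Norms.} We have $p_m=b_{m-1}(2m-1)/(q+m-1)$. Directly, $\|E_1\|^2=q=1/p_1$ and $\|E_q\|^2=\binom{2q-2}{q-1}=1/p_q$. For $2\le m<q$, insert \eqref{eq:rec} into $\langle sE_{m+1},E_m\rangle=-\langle E_{m+1},sE_m\rangle$ to get
\[
\frac{\|E_m\|^2}{\|E_{m+1}\|^2}=\frac{(2m+1)(q-m)}{(2m-1)(q+m)}=\frac{p_{m+1}}{p_m}.
\]
So $\|E_m\|^2=1/p_m$ for all $m$. Since $\langle1,E_m\rangle=1$, the first expansion in \eqref{eq:expansions} follows.

\emph{Binomial coordinates.} Let $g$ be the tail polynomial of $\BN_q$, and put $\ell_m=\langle g,E_m\rangle$. We must show that $\ell_m=\lambda_m$. Let $X\sim\mathrm{Bin}(q,\frac12)$ and $Y\sim\mathrm{Bin}(q-1,\frac12)$ be independent. Then $g_n=\mathbb P(X>n)$, so
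\[
\ell_1=\mathbb P(X\text{ is odd})=\tfrac12,\qquad\ell_q=2^{q-1}\,\mathbb P(X>Y)=2^{q-2}.
\]
For $m\ge2$ put $F=E_m/(1+z)$. Then
\[
\langle g,sE_m\rangle=\sum_nF_n(g_n-g_{n+1})=\langle\BN_q,zF\rangle=2^{-q}\langle E_q,E_m\rangle,
\]
where the last step uses $(1+z)\bar z=\overline{1+z}$ on the circle. For $m=q$ this gives $\ell_{q-1}=2^{-q}/b_{q-1}$, so $b_{q-1}\ell_{q-1}\ell_q=\frac14$. For $2\le m<q$ it gives $b_{m-1}\ell_{m-1}=b_m\ell_{m+1}$, by \eqref{eq:rec}. Hence $b_m\ell_m\ell_{m+1}=\frac14$ for $1\le m<q$. The $\lambda_m$ satisfy the same relation, and $\lambda_1=\ell_1$. So the two sequences agree.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:zeros}]
Let $\varphi=\prod_jf_{a_j}$ be a minimizer. By Lemma~\ref{lem:roots}, $\operatorname{Re}a_j\ge0$ for all $j$. Suppose that $d$ of the $a_j$ have positive real part, and put $k=q-d$. Factor $w=\omega v$, where $v$ collects those $d$ factors. Then $\deg v\le d$, $v(0)=1$ and $v>0$ on $[0,1]$. A value $a_j=i\tau$ contributes the factor $1-(1+\tau^2)x$, so
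\[
\omega(x)=\prod_{l=1}^k(1-x/x_l),\qquad0<x_1\le\dots\le x_k\le1.
\]
Suppose the proposition fails. Then $k\ge2$ and $x_1=x_2<1$. We may label the $a_j$ so that $a_1=i\tau$ and $a_2=-i\tau$, with $\tau>0$ and $x_1=1/(1+\tau^2)$. Define
\[
c=4\lambda\,\sM(\varphi)>0,\qquad\rho(x)=w(x)-1+cx.
\]
We derive an integral identity from the first-order conditions and then construct a test polynomial that violates it.

\emph{Step 1: varying the zeros outside the circle.} For $\operatorname{Re}a>0$,
\[
\int\frac{\log(1-x+a^2x)}{4x}\dd\mu=\frac{a-1}2 .
\]
Indeed, both sides vanish at $a=1$, and their derivatives agree because $\int(1-x+a^2x)^{-1}\dd\mu=1/a$. The imaginary $a_j$ sum to zero, so \eqref{eq:roots} yields
\[
J_\lambda=1+\frac k2+\int\frac{\omega v-1-\log v}{4x}\dd\mu+2\lambda\exp\left(\frac12\int\log(\omega v)\dd\mu\right).
\]
Let $P$ be a real polynomial of degree less than $d$. For small real $\varepsilon$, $v+\varepsilon xP$ is positive on $[0,1]$ and equals $1$ at $0$. It is therefore again a product of $d$ factors $1-x+a^2x$ with $\operatorname{Re}a>0$, closed under conjugation, and it defines a policy in $\A_q$. Differentiating at $\varepsilon=0$ gives
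\begin{equation}\label{eq:orth}
\int\frac{\rho P}{v}\dd\mu=0\qquad(\deg P<d).
\end{equation}

\emph{Step 2: varying the pair on the circle.} On invertible policies, $\sM=\prod_j(1+a_j)/2$. With \eqref{eq:roots}, this expresses $J_\lambda$ as a symmetric polynomial in the $a_j$ with real coefficients. At our minimizer,
\[
2\frac{\partial J_\lambda}{\partial a_1}=a_1\int\frac{w}{1-x/x_1}\dd\mu-1+\frac c{1+a_1}
=(cx_1-1)+i\tau x_1\left(\int\frac{w}{x_1-x}\dd\mu-c\right).
\]
The perturbation $(a_1+\varepsilon,a_2+\bar\varepsilon)$ preserves invertibility whenever $\operatorname{Re}\varepsilon\ge0$. Its first-order effect is $2\operatorname{Re}(\varepsilon\,\partial J_\lambda/\partial a_1)$. So this derivative is real and nonnegative. Since $\rho(x)-\rho(x_1)=w(x)+c(x-x_1)$, this says
\begin{equation}\label{eq:kkt}
\rho(x_1)=cx_1-1\ge0,\qquad\int\frac{\rho(x)-\rho(x_1)}{x-x_1}\dd\mu=0 .
\end{equation}
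Now let $P$ be real with $\deg P\le d$, and put $h=\rho P/v$ and $r=P(x_1)/v(x_1)$. Then
\[
\frac{h(x)-h(x_1)}{x-x_1}=r\,\frac{\rho(x)-\rho(x_1)}{x-x_1}+\frac{\rho(x)}{v(x)}\cdot\frac{P(x)-rv(x)}{x-x_1}.
\]
The last fraction is a polynomial of degree less than $d$. By \eqref{eq:orth} and \eqref{eq:kkt},
\[
\int\frac{h(x)-h(x_1)}{x-x_1}\dd\mu=0 .
\]
Since $x_1<1$, we reach a contradiction if we find $P$ of degree at most $d$ such that
\begin{equation}\label{eq:goal}
h\le h(x_1)\ \text{ on }[0,x_1],\qquad h>h(x_1)\ \text{ on }(x_1,1].
\end{equation}

\emph{Step 3: counting zeros.} The polynomial $\rho''=w''$ is nonzero and has degree at most $d+k-2$. By Rolle's theorem it has at least $k-2$ zeros in $[x_1,1]$, counted with multiplicity. It thus has at most $d$ zeros in $(0,x_1)$, and
\begin{equation}\label{eq:count}
\rho'\text{ has at most $d+1$ zeros in }(0,x_1).
\end{equation}
We also have $\rho(0)=0$, $\rho'(x_1)=c>0$, and $\rho>\rho(x_1)$ on $(x_1,1]$.

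Suppose first that $\rho(x_1)=0$. By \eqref{eq:count} and Rolle's theorem, $\rho$ has at most $d$ zeros in $(0,x_1)$. Let $P$ be the monic polynomial whose zeros are the sign changes of $\rho$ in that interval. Then $\rho P\le0$ on $[0,x_1]$ and $\rho P>0$ on $(x_1,1]$, which is \eqref{eq:goal}.

From now on let $\rho(x_1)>0$. Then $1/c<x_1$ and $\rho>0$ on $[1/c,1]$. The number of sign changes of $\rho$ in $(0,1)$ is at least $d$ by \eqref{eq:orth}. It is at most $d+1$ by \eqref{eq:count} and $\rho(0)=0$. If there are $d+1$, call them $\xi_0<\dots<\xi_d$. If there are $d$, call them $\xi_1<\dots<\xi_d$ and set $\xi_0=0$. In both cases every $\xi_j$ is a zero of $\rho$ in $[0,1/c)$. Take
\[
P(x)=\prod_{j=0}^{d-1}(x-\xi_j).
\]
Then $(x-\xi_d)P\rho\ge0$ on $[0,1]$. Hence $h\le0<h(x_1)$ on $[0,\xi_d]$, and $\rho\ge0$ on $[\xi_d,1]$.

Moreover, $\rho$ is nondecreasing on $[\xi_d,x_1]$. Its derivative is positive just to the right of $\xi_d$ and at $x_1$. If it were negative in between, it would have two zeros in $(\xi_d,x_1)$. Together with the $d$ zeros between consecutive $\xi_j$, this would contradict \eqref{eq:count}.

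Since $h=\rho\cdot(P/v)$, property \eqref{eq:goal} will follow once we show that the positive function $P/v$ is nondecreasing on $(\xi_d,1]$.

\emph{Step 4: monotonicity of $P/v$.} As $\rho(\xi_j)=0$, the polynomial $v$ interpolates $(1-cx)/\omega(x)$ at $\xi_0,\dots,\xi_d$. Newton's formula gives
\[
v(x)=\sum_{j=0}^du_j\prod_{i<j}(x-\xi_i),
\]
where $u_j$ is the divided difference of $(1-cx)/\omega(x)$ at $\xi_0,\dots,\xi_j$.

Call a sequence \emph{single-crossing} if its first term is positive and no nonpositive term is followed by a positive one. The divided differences of $1-cx$ are $1-c\xi_0,-c,0,\dots$, and this sequence is single-crossing. If a function has divided differences $(t_j)$, then by Leibniz's rule its quotient by $x_l-x$ has divided differences
\[
\tilde t_j=\frac{t_j+\tilde t_{j-1}}{x_l-\xi_j},\qquad\tilde t_{-1}=0 .
\]
The denominators are positive. Suppose $(t_j)$ is single-crossing. If $t_j>0$, then $t_0,\dots,t_j>0$ and so $\tilde t_j>0$. Thus $\tilde t_j\le0$ forces $t_j\le0$, hence $t_{j+1}\le0$, hence $\tilde t_{j+1}\le0$. So $(\tilde t_j)$ is single-crossing. Applying this for $l=1,\dots,k$, we find an index $j_*\le d$ with $u_j>0$ for $j\le j_*$ and $u_j\le0$ for $j>j_*$.

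For $x\in(\xi_d,1]$ put $e_j=\prod_{i=j}^{d-1}(x-\xi_i)^{-1}>0$ and $S_j=\sum_{i=j}^{d-1}(x-\xi_i)^{-1}$. Then $v/P=\sum_ju_je_j$, $e_j'=-S_je_j$ and $S_0\ge\dots\ge S_d=0$. Each product $u_j(S_j-S_{j_*})$ is nonnegative. Therefore
\[
-\left(\frac vP\right)'=\sum_ju_je_jS_j\ \ge\ S_{j_*}\sum_ju_je_j=S_{j_*}\frac vP\ \ge\ 0 .
\]
So $P/v$ is nondecreasing, \eqref{eq:goal} holds, and we have a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:frontier}]
\emph{Parts (a) and (b).} For $\lambda=0$, \eqref{eq:g} shows that the unique minimizer is $\varphi=1$. Let $\lambda>0$. By \eqref{eq:expansions}, the policy with tail polynomial $\sum_jp_jy_jE_j$ is
\[
\varphi=\BN_q+(1-z)\sum_{j=1}^qp_j(\lambda_j-y_j)E_j .
\]
Here $\BN_q$ vanishes to order $q$ at $-1$, and $E_j/(1+z)^{j-1}$ is positive at $-1$. An invertible policy is positive on $(-1,1]$. Consequently, if an invertible policy vanishes to order exactly $m$ at $-1$, then
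\begin{equation}\label{eq:order}
y_j=\lambda_j\ \text{ for }j\le m,\qquad\text{and}\qquad y_{m+1}<\lambda_{m+1}\ \text{ if }m<q .
\end{equation}

Let $\varphi$ be any minimizer, and let $m$ be its order at $-1$. By Proposition~\ref{prop:zeros}, $\varphi/(1+z)^m$ has no zero in the closed disk. Small changes in $y_{m+1},\dots,y_q$ therefore preserve invertibility. By \eqref{eq:J}, $y_j=\lambda$ for all $j>m$. Then \eqref{eq:order} gives $\lambda<\lambda_{m+1}$, which is also true by convention when $m=q$.

If $m\ge1$, replace one factor $f_0$ of $\varphi$ by $f_\varepsilon$ with $\varepsilon>0$. The new policy is invertible and has order $m-1$ at $-1$. Its coordinates $y_j(\varepsilon)$ are affine in $\varepsilon$. By \eqref{eq:order}, $y_j(\varepsilon)$ is constant for $j<m$, and $y_m'(0)<0$. Optimality and \eqref{eq:J} give
\[
0\le\frac{\mathrm dJ_\lambda}{\mathrm d\varepsilon}\Big|_{\varepsilon=0}=2p_m(\lambda_m-\lambda)\,y_m'(0).
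\]
Hence $\lambda_m\le\lambda<\lambda_{m+1}$, and this holds for $m=0$ as well. By Lemma~\ref{lem:nodes}, $y_j=\min\{\lambda,\lambda_j\}$ for every $j$. So every minimizer equals $\WF_\lambda$. A minimizer exists by Lemma~\ref{lem:roots}, which proves (a) and the factorization in (b). Formulas \eqref{eq:values} follow from \eqref{eq:g}, because $\sum_{j>m}p_j=b_m$ and $p_j\lambda_j=\eta_{j-1}-\eta_{j+1}$.

\emph{Part (c).} As $\lambda$ runs from $0$ to $\lambda_q$, the forecast error $\eta=\sM(\WF_\lambda)$ decreases continuously and strictly from $1$ to $2^{-q}$. If $\varphi\ne\WF_\lambda$ and $\sM(\varphi)\le\eta$, then (a) gives $\sI^2(\varphi)>\sI^2(\WF_\lambda)$. So $\WF_\lambda$ is the unique efficient policy. The case $m=0$ of \eqref{eq:values} gives $V_q=V_\infty$ on $[\frac12,1]$. In general \eqref{eq:values} gives $-V_q'(\eta)=2\lambda$. This quantity is affine in $\eta$ between consecutive nodes. At $\lambda=\lambda_m$ with $1\le m\le q$ we have $\eta=\eta_m$ and $2\lambda=1/(2\eta_m)$. This proves \eqref{eq:trapezoid}.
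\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:cost}]
A policy with $\sM>1$ costs more than $\varphi=1$. By Theorem~\ref{thm:frontier}(c), any other policy outside the Water-Filling family costs more than the member with the same forecast error. So it suffices to optimize over $\lambda$. The function
\[
\frac{\sI^2(\WF_\lambda)}{\lambda^2}=\frac1{\lambda^2}+\sum_jp_j\min\{1,\lambda_j/\lambda\}^2
\]
decreases continuously and strictly from $\infty$ to $0$, and it equals $\kappa_m^2$ at $\lambda_m$. In particular $\kappa_1^2=5$ and the thresholds decrease.

On $(\lambda_m,\lambda_{m+1})$, the derivative of the cost is $b_m(\kappa\lambda/\sI-1)$. We have $b_m>0$ for $m<q$, and the policy is constant for $\lambda\ge\lambda_q$. Hence the unique optimal policy corresponds to the solution of $\sI(\WF_\lambda)=\kappa\lambda$. If $\kappa_{m+1}<\kappa\le\kappa_m$, this solution lies in $[\lambda_m,\lambda_{m+1})$ and satisfies $A_m=(\kappa^2-b_m)\lambda^2$. Its cost is $\eta_m+\eta_{m+1}+(\kappa^2-b_m)\lambda$, which is \eqref{eq:cost}.
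\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor}]
(a) We have $\WF_\lambda=\BN_q$ exactly when $\lambda\ge\lambda_q$. By Theorem~\ref{thm:cost}, this corresponds to $\kappa\le\kappa_q=\sI(\BN_q)/2^{q-2}$.

(b) For $\lambda\le\frac12$ the policy $1-\lambda+\lambda z$ is a mixture of $\BN_0$ and $\BN_1$. This covers $\eta\ge\frac12$, and in particular the case $q=1$.

Let $q\ge2$ and $\lambda\ge\lambda_{q-1}$. Then $\WF_\lambda=\BN_{q-1}f_a=a\BN_{q-1}+(1-a)\BN_q$ with $a\ge0$, and $\eta=2^{-q}(1+a)$. The weights are nonnegative exactly when $a\le1$, as the coefficient of $z^q$ shows. Every $a\in[0,1]$ occurs, because $\eta_{q-1}=2^{q-2}/\binom{2q-2}{q-1}\ge2^{1-q}$.

Finally let $\frac12<\lambda<\lambda_{q-1}$. By \eqref{eq:expansions}, $g-\lambda$ is a combination of $E_1,\dots,E_{q-2}$, so it is orthogonal to $z(1+z)^{q-2}$. That is, $\sum_n\binom{q-2}ng_{n+1}=0$. Nonnegative weights would make every $g_n$ nonnegative and so force $g_1=\dots=g_{q-1}=0$. The policy would then lie in $\A_1$, which is impossible since $\eta<\frac12$.

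(c) By Theorem~\ref{thm:frontier}(b), all $a_j$ have nonnegative real part, and at least one has positive real part unless the policy is $\BN_q$. Apply the formula for $\varphi'(1)$ in \eqref{eq:roots}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rate}]
The trapezoid over $[\eta_{j+1},\eta_j]$ in \eqref{eq:trapezoid} has area $\frac12\sinh\delta_j$. Hence
\begin{equation}\label{eq:sums}
\log\frac1{2\eta_m}=\sum_{j=1}^{m-1}\delta_j,\qquad V_q(\eta_m)=\frac54+\frac12\sum_{j=1}^{m-1}\sinh\delta_j .
\end{equation}
Since $1/(2u)$ is convex, the gap $\Delta_q=V_q-V_\infty$ is nonnegative and nonincreasing in $\eta$.

Write $\gamma=\gamma_\kappa$ and $\eta^*=e^{-\gamma}/2$. Take any sequence $u_q\to\eta^*$, and for large $q$ choose $m\ge1$ with $\eta_{m+1}<u_q\le\eta_m$. Lemma~\ref{lem:nodes} gives $\delta_j\ge j/q$, so $m(m-1)/(2q)\le\gamma+o(1)$ and $m=O(\sqrt q)$. The same lemma then gives $\delta_j=(j/q)(1+O(1/q))$ uniformly for $j\le m$. By \eqref{eq:sums}, $m^2/(2q)\to\gamma$ and
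\[
\Delta_q(\eta_m)=\frac12\sum_{j<m}(\sinh\delta_j-\delta_j)\sim\frac{m^4}{48q^3}\sim\frac{\gamma^2}{12q}.
\]
The same estimate holds at $\eta_{m+1}$. By monotonicity, $q\Delta_q(u_q)\to\gamma^2/12$.

The constant sequence $u_q=\eta^*$ shows that $\C_q^*(\kappa)\to\C^*(\kappa)$. Now let $u_q$ be the forecast error of the optimal policy in $\A_q$. Then $\kappa\sqrt{V_\infty(u_q)}+u_q\le\C_q^*(\kappa)$. The function $\kappa\sqrt{V_\infty(\eta)}+\eta$ is continuous, tends to infinity at $0$, and has the unique minimizer $\eta^*$. So $u_q\to\eta^*$, and the claim about $m$ follows. Finally,
\[
\kappa\bigl(\sqrt{V_q}-\sqrt{V_\infty}\bigr)(u_q)\ \le\ \C_q^*(\kappa)-\C^*(\kappa)\ \le\ \kappa\bigl(\sqrt{V_q}-\sqrt{V_\infty}\bigr)(\eta^*).
\]
After multiplication by $q$, both bounds tend to $\kappa\gamma^2/(24\sqrt{V_\infty(\eta^*)})=\gamma^2e^{-\gamma}/12$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:curve}]
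Put $\Lambda=\log(1/\kappa)$. Let $\beta>1$ and $K(t)=(\log2)/\beta$, so that $q\sim\Lambda/K(t)$.

\emph{I.i.d.\ demand.} If $m/q\to u\in(0,1)$, then by Lemma~\ref{lem:nodes} the sums in \eqref{eq:sums}, divided by $q$, are Riemann sums up to $o(1)$. Thus
\[
\frac1q\log\frac1{\eta_m}\to K(u),\qquad\frac{V_q(\eta_m)}q\to\frac12\int_0^u\sinh(\artanh y)\dd y=\frac{1-\sqrt{1-u^2}}2 .
\]
Take $u$ on either side of $t$ and use the monotonicity of $V_q$. This shows that $V_q(\eta)\sim\alpha(\beta)^2\Lambda/2$ whenever $\log(1/\eta)\sim\Lambda$.

The choice $\eta=\kappa$ gives $\C_q^*(\kappa)\le\kappa\sqrt{V_q(\kappa)}+\kappa$. For small $\kappa$, the optimal policy therefore has $\sM\le\kappa\Lambda$, and so $\C_q^*(\kappa)\ge\kappa\sqrt{V_q(\kappa\Lambda)}$. Also $\gamma_\kappa\sim\Lambda$ in \eqref{eq:benchmark}. Hence
\begin{equation}\label{eq:iid}
\C_q^*(\kappa)\sim\alpha(\beta)\,\kappa\sqrt{\Lambda/2},\qquad\C^*(\kappa)\sim\kappa\sqrt{\Lambda/2}.
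\end{equation}

\emph{General demand.} Let $\psi_*=|\psi(1)|$ and $\kappa'=\kappa\psi_*/|\psi(0)|$, and fix $\varepsilon>0$. On the circle $|\BN_k|\le1$, and $\BN_k\to0$ uniformly away from $z=1$. By the assumptions on $\psi$, we can fix $k$ such that $B=\BN_k$ satisfies
\[
|B\psi|\le(1+\varepsilon)\psi_*,\qquad\psi_*|B|\le(1+\varepsilon)|\psi|\qquad\text{on the circle}.
\]
For any admissible $\varphi$,
\[
\frac{1-zB\varphi}{1-z}=\frac{1-B}{1-z}+B\,\frac{1-z\varphi}{1-z},
\]
and the first term on the right has norm at most $\sqrt k$. The triangle inequality in \eqref{eq:sigmas} gives
\[
\sI(B\varphi;\psi)\le(1+\varepsilon)\psi_*\sI(\varphi)+\sqrt k\,\sup|\psi|,\qquad
\psi_*\sI(B\varphi)\le(1+\varepsilon)\sI(\varphi;\psi)+\sqrt k\,\psi_* .
\]
Multiplication by $B$ adds $k$ to the horizon and does not increase $\sM$. Taking infima over $\varphi$, we obtain
\begin{align*}
\C_q^*(\psi;\kappa)&\le(1+\varepsilon)\,|\psi(0)|\,\C_{q-k}^*(\kappa')+O(\kappa),\\
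|\psi(0)|\,\C_{q+k}^*(\kappa')&\le(1+\varepsilon)\,\C_q^*(\psi;\kappa)+O(\kappa).
\end{align*}
The same inequalities hold with no restriction on the horizon. Since $(q\pm k)/\log_2(1/\kappa')\to\beta$, we may apply \eqref{eq:iid}. Letting $\kappa\downarrow0$ and then $\varepsilon\downarrow0$ gives
\[
\C_q^*(\psi;\kappa)\sim\alpha(\beta)\,\psi_*\kappa\sqrt{\Lambda/2},\qquad\C^*(\psi;\kappa)\sim\psi_*\kappa\sqrt{\Lambda/2}.
\]
This proves the case $\beta>1$. If $\beta<1$, then $\C_q^*(\psi;\kappa)\ge|\psi(0)|2^{-q}=\kappa^{\beta+o(1)}$. The estimate for $\C^*(\psi;\kappa)$ does not involve $q$, so the ratio tends to infinity.
\end{proof}

\end{document}
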